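\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

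\title{Three Ordered Fields for Zero-Sum Stochastic Games\\
Built from Prescribed Types of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix any collection of types of states with rational data. We consider the
finite, rational, zero-sum stochastic games assembled from these types and from
chance states, where rewards may be rescaled and states may be connected
freely. At each rational discount factor, and also under the limiting average
criterion, we prove that the values generate one of exactly three fields: the
rationals, the field of all real algebraic numbers, or the field of real
algebraic numbers that have no other real conjugate. An explicit criterion
decides between the three. The last field arises from a version of
rock-paper-scissors. We also find the least number of actions with which it can
arise from an open set of types. This number is governed by the Radon--Hurwitz
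function.
\end{abstract}

\noindent\textbf{Key words.} Stochastic games, ordered field property,
algebraic numbers, real embeddings, Shapley--Snow kernels, Radon--Hurwitz
numbers.

\smallskip
\noindent\textbf{AMS subject classifications.} 91A15, 12D15, 11R04.

\section{Introduction}

A matrix game can be solved without leaving the ordered field that contains its
entries (Weyl \cite{Weyl}). When Shapley \cite{Shapley} introduced stochastic
games in 1953, he noticed that this is no longer so: rational data can produce
an irrational value.

Since then the ordered field property has been recovered in two ways. The first
is to restrict the games. The property holds over $\Q$ for perfect information
games, single-controller games \cite{PR}, switching-controller games
\cite{Filar}, games with additive rewards and additive transitions (ARAT)
\cite{RTV}, and various mixtures \cite{KPR}; see the survey \cite{RF}. The
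second is to enlarge the field. Avrachenkov, Ejov, Filar and Moghaddam
\cite{AEFM} showed that all discounted and limiting average games have the
property over the field $\F$ of real algebraic numbers, and proposed $\F$ as the
natural field to use once $\Q$ has failed. This leaves open what lies between
the two approaches. Could a milder restriction on the games allow $\F$ to be
replaced by a smaller field, such as the constructible numbers, the totally real
numbers, or the real numbers expressible by radicals?

In this paper we answer this question for every class that is defined by
prescribing which types of states may occur. The rewards of a state may be
multiplied by a positive number, the states may be connected in any way, and
chance states, where nobody has a choice, are always allowed. The perfect
information, single-controller, switching-controller and ARAT classes are all of
this kind. It turns out that there is exactly one intermediate field:
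\[
 \U=\{\alpha\in\F:\ \alpha\text{ is the only real root of its minimal
 polynomial over }\Q\}.
\]
Call a collection of types \emph{linear} if each of them has a piecewise affine
Shapley operator. We attach to every collection a number $\beta^*\in[0,1]$. For
rational data and a rational discount factor $\beta\in(0,1)$,
Theorem~\ref{thm:disc} states the following.
\begin{itemize}
\item If the collection is linear, the set of values is $\Q$.
\item If it is not linear and $\beta\le\beta^*$, the set of values is $\U$.
\item If $\beta>\beta^*$, every element of $\F$ is a difference of two values.
\end{itemize}
Theorem~\ref{thm:avg} shows that the same holds for limiting average games, with
$\beta=1$. Thus, for these classes, the field in the theorems of \cite{AEFM} can
be lowered to $\U$, or to $\Q$, or not at all. All three cases occur. For
instance, there is a class of rock-paper-scissors games in which $\sqrt[3]{2}$
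is a value but $\sqrt2$ is not. Theorem~\ref{thm:RH} gives a sharp lower bound
on the number of actions needed for the second case to hold on an open set of
types.

The closest earlier results concern games whose states are designed for the
purpose. Hansen et al.\ \cite{HKLMT} constructed games with $N$ states, $m$
actions and a value of degree $m^{N-1}$; for upper bounds on the degree see also
\cite{AOB}. Oliu-Barton and Vigeral \cite{OBV} conjectured, and Asadi and
Chatterjee \cite{AC} recently proved, that every real algebraic number of degree
$d$ is the undiscounted value of a rational $d\times d$ absorbing game. Hence
$\F$ cannot be reduced for the class of all games. In that construction the
non-absorbing state depends on the number and grows with its degree. Here the
type of state is arbitrary and given in advance, and we use at most $2d+1$
states. To our knowledge, neither the classification nor an ordered field
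property over $\U$ has appeared before. As in \cite{AC}, a density argument is
used to make the coefficients of the construction nonnegative. The idea of doing
this with a polytope in the space of conjugates goes back to Lind's work on
Perron numbers \cite{Lind}. The passage to Puiseux series by Tarski's principle
is due to Bewley and Kohlberg \cite{BK}.

\section{Definitions and preliminaries of matrix games and fields}

Throughout, $k$ is a subfield of $\R$. We write $\one$ and $J$ for the all-ones
vector and matrix, $\|\cdot\|$ for the sup-norm, and
$\osc\delta=\max_j\delta_j-\min_j\delta_j$. We use standard facts on
semialgebraic sets \cite{BCR}. These include Tarski's principle: a first-order
sentence with real parameters that holds in $\R$ holds in every real closed field
containing $\R$.

\subsection{Templates and kernels}

A type of state is described by a \emph{template} $T=(R;P_1,\dots,P_\ell)$. This
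is a list of real $m\times n$ matrices with $P_j\ge0$ entrywise and
$\sum_jP_j=J$. If the players choose row $a$ and column $b$, then player I
receives $R(a,b)$ and play leaves through \emph{exit} $j$ with probability
$P_j(a,b)$. The template is \emph{over $k$} if its entries lie in $k$. For
$u\in\R^\ell$ put
\[
 A(u)=R+\sum_ju_jP_j,\qquad f(u)=f_T(u)=\val A(u).
\]
The value of a matrix game is monotone and commutes with adding constants, so
\begin{equation}\label{eq:mono}
 \min\delta\le f(u+\delta)-f(u)\le\max\delta\qquad(u,\delta\in\R^\ell).
\end{equation}

For a square matrix $X$ let $D(X)$ be the sum of its cofactors, with $D(X)=1$ in
order one. Then $\det(X+zJ)=\det X+zD(X)$ and $D(X+zJ)=D(X)$.

\begin{proposition}[Shapley and Snow \cite{SS}]\label{prop:SS}
Every real matrix $A$ has a square submatrix $X$ with $D(X)\ne0$ and
$\val A=\det X/D(X)$.
\end{proposition}

Let $\kappa$ be the position of a square submatrix $A_\kappa(u)$ of $A(u)$. Put
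\[
 D_\kappa(u)=D(A_\kappa(u)),\qquad
 \varphi_\kappa(u)=\frac{\det A_\kappa(u)}{D_\kappa(u)},
\]
and let $\Omega_\kappa$ be the interior of
$\{u\in\R^\ell:D_\kappa(u)\ne0,\ f(u)=\varphi_\kappa(u)\}$. We call $\kappa$ an
\emph{essential kernel} if $\Omega_\kappa\neq\emptyset$. By
Proposition~\ref{prop:SS}, the complement of $\bigcup_\kappa\Omega_\kappa$ is a
nowhere dense semialgebraic set. It therefore lies in the zero set of a nonzero
real polynomial $G$. For complex $u$ and $z$ we have
\begin{equation}\label{eq:shift}
 D_\kappa(u+z\one)=D_\kappa(u),\qquad
 \varphi_\kappa(u+z\one)=\varphi_\kappa(u)+z .
\end{equation}

A template is \emph{linear} if $\varphi_\kappa$ is affine for every essential
kernel, that is, if $f$ is piecewise affine. A set $\cC$ of templates is linear
if all its members are. What matters in the nonlinear case is how the formula
$\varphi_\kappa$ behaves outside the region in which it gives the value.

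\begin{definition}
A \emph{probe} of $\cC$ consists of a template in $\cC$, an essential kernel
$\kappa$, a \emph{base point} $u\in\Omega_\kappa$, and a \emph{displacement}
$\delta\in\C^\ell$ with $D_\kappa(u+\delta)\ne0$. Its \emph{output} is
\[
 y=\varphi_\kappa(u+\delta)-\varphi_\kappa(u).
\]
The probe is \emph{real} if $\delta$ is real. Let $\theta^+,\theta^-$ be the
least elements of $[0,\infty]$ such that
\begin{equation}\label{eq:theta}
 \min\delta-\theta^-\osc\delta\ \le\ y\ \le\ \max\delta+\theta^+\osc\delta
\end{equation}
for all real probes with $\osc\delta>0$. The \emph{critical discount factor} of
$\cC$ is
\[
 \beta^*=\frac1{1+\theta^++\theta^-}\in[0,1].
\]
\end{definition}

By \eqref{eq:shift}, a probe can be \emph{shifted}, which replaces $(\delta,y)$
by $(\delta+z\one,y+z)$. In particular, the displacement $z\one$ has output $z$.
So if $\beta^*>0$, then \eqref{eq:theta} holds for all real probes, and
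\begin{equation}\label{eq:bounded}
 |y|\le(2/\beta^*)\|\delta\| .
\end{equation}
If an essential $\varphi_\kappa$ is affine, then by \eqref{eq:mono} its gradient
is a probability vector. Hence a linear set has $\beta^*=1$.

For $\rho>0$ let $\rho T=(\rho R;P_1,\dots,P_\ell)$, so that
$f_{\rho T}(u)=\rho f_T(u/\rho)$. A probe $(u,\delta,y)$ of $T$ can be
\emph{scaled} to the probe $(\rho u,\rho\delta,\rho y)$ of $\rho T$. A
\emph{chance template} has $m=n=\ell=1$, so that $f(u)=r+u$.

From now on $\cC$ is a set, possibly infinite, of templates over $k$. We adjoin
to it all chance templates over $k$, and all $\rho T$ with $T\in\cC$ and
$0<\rho\in k$. This changes neither linearity nor $\theta^\pm$.

\subsection{The three fields}

Let $\F_k$ be the field of real numbers that are algebraic over $k$. Let $\U_k$
be the set of $\alpha\in\F_k$ whose minimal polynomial over $k$ has no other
real root. Thus $\F_\Q=\F$ and $\U_\Q=\U$. The numbers $\sqrt[3]2$ and $\sqrt2$
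show that $\Q\subsetneq\U\subsetneq\F$. Call a finite extension $K\subset\R$ of
$k$ \emph{uniquely real} if the inclusion is its only $k$-embedding in $\R$.

\begin{lemma}\label{lem:U}
The set $\U_k$ is the union of the uniquely real extensions of $k$. It is a
field, and $\U_{\U_k}=\U_k$.
\end{lemma}

\begin{proof}
By definition, $\alpha\in\U_k$ if and only if $k(\alpha)$ is uniquely real. A
uniquely real $K$ has odd degree, since its non-real embeddings come in pairs.
If $k\subset L\subset K$, then $[K:L]$ is odd, so every real $k$-embedding of $L$
extends to a real embedding of $K$. Hence $L$ is uniquely real, which proves the
first claim. The compositum of two uniquely real extensions is clearly uniquely
real, so $\U_k$ is a field.

Let $\alpha\in\U_{\U_k}$. The coefficients of its minimal polynomial over $\U_k$
lie in a uniquely real $K$. A real $k$-embedding of $K(\alpha)$ fixes $K$, and so
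sends $\alpha$ to a real root of that polynomial, that is, to $\alpha$. Thus
$\alpha\in\U_k$.
\end{proof}

\subsection{Conjugates of the value of a matrix game}

The next lemma says that a field embedding acts on the value much as a probe
does. Some care is needed, because $u$ need not lie in any $\Omega_\kappa$. For
use in Section~\ref{sec:avg} we work in a real closed field $\cR\supset\R$. The
function $f$ and the sets $\Omega_\kappa$ extend to $\cR$ by their defining
formulas.

\begin{lemma}\label{lem:conj}
Let $E$ be a field with $k\subset E\subset\cR$, and let
$\sigma:E\to\cR(\sqrt{-1})$ be a $k$-embedding. Let $T\in\cC$ and $u\in E^\ell$.
Then $f(u)\in E$. Put $\delta=\sigma u-u$ and $y=\sigma f(u)-f(u)$.
\begin{enumerate}
\item[(a)] If $\cC$ is linear, then $y$ is a convex combination of the
$\delta_j$.
\item[(b)] If $\sigma(E)\subset\cR$ and $\beta^*>0$, then \eqref{eq:theta}
holds.
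\item[(c)] In (b), suppose also that $\cR=\R$ and $\osc\delta>0$. Then the right
inequality is strict if $\theta^+>0$, and the left one is strict if
$\theta^->0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $e\in\Q^\ell$ with $G(u+e)\ne0$. Such vectors are dense in $\Q^\ell$,
because a nonzero polynomial cannot vanish on a product of infinite sets. The
polynomial $t\mapsto G(u+te)$ is nonzero, and each set
$\{t\in\cR:u+te\in\Omega_\kappa\}$ is a finite union of points and intervals.
Hence there are $\kappa$ and $t_0>0$ such that $u+te\in\Omega_\kappa$ for
$0<t<t_0$.

Consider the rational function $\psi(t)=\varphi_\kappa(u+te)\in E(t)$. By
\eqref{eq:mono}, $|\psi(t)-f(u)|\le t\|e\|$ on $(0,t_0)$. So $\psi$, in lowest
terms, has no pole at $0$, and $f(u)=\psi(0)\in E$. Now apply $\sigma$ to the
coefficients. Since $\sigma$ fixes $k$ and $e$, the polynomial
$D_\kappa(\sigma u+te)$ is nonzero and
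\begin{equation}\label{eq:limit}
 \lim_{t\to0}\varphi_\kappa(\sigma u+te)=\sigma f(u).
\end{equation}

If $\cC$ is linear, then $\varphi_\kappa(x)=c+\pi\cdot x$ with a probability
vector $\pi$. Then \eqref{eq:limit} gives $y=\pi\cdot\delta$, which proves (a).

For (b), note that \eqref{eq:theta} holds for probes with coordinates in $\cR$,
by Tarski's principle. Fix $t\in(0,t_0)$. Apply \eqref{eq:theta} with the base
point $u+te$ and the displacement $\delta-te+t'e$, and let $t'\to0$. By
\eqref{eq:limit},
\[
 \sigma f(u)-f(u+te)\le\max(\delta-te)+\theta^+\osc(\delta-te).
\]
Adding $f(u+te)-f(u)\le t\max e$, we obtain
\begin{equation}\label{eq:key}
 y\le t\max e+\max(\delta-te)+\theta^+\osc(\delta-te).
\end{equation}
Letting $t\to0$ gives the right inequality in \eqref{eq:theta}.

For (c), choose $\eps>0$ with $2\eps(1+\theta^+)<\theta^+\osc\delta$. Take $e$
above with $\|e-\delta\|\le\eps$, and then $0<t<\min(t_0,1)$. Now
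\eqref{eq:key} gives
\[
 y\le\max\delta+\theta^+\osc\delta
 -t\bigl(\theta^+\osc\delta-2\eps(1+\theta^+)\bigr),
\]
so the inequality is strict. The left inequalities are proved symmetrically.
\end{proof}

\section{Discounted stochastic games}

\subsection{Definitions and preliminaries of games built from templates}

A \emph{$\cC$-game over $k$} has finitely many states. Each state $s$ carries a
template $T_s=(R_s;P_{s,1},\dots,P_{s,\ell_s})\in\cC$. Each exit $j$ of $s$
carries a probability distribution $q_{s,j}$ on the states, with entries in $k$.
The rewards and transition probabilities are
\[
 r(s,a,b)=R_s(a,b),\qquad p(s'|s,a,b)=\sum_jP_{s,j}(a,b)\,q_{s,j}(s').
\]
Every stochastic game has this form for a suitable $\cC$: take one exit for each
state, and $P_{s,j}=p(j|s,\cdot,\cdot)$.

Let $v_s(\beta)$ be the value from state $s$ at the discount factor
$\beta\in(0,1)$, with the payoff normalized by $1-\beta$. By Shapley's theorem
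\cite{Shapley}, $w=v(\beta)/(1-\beta)$ is the unique real solution of
\begin{equation}\label{eq:shapley}
 w_s=f_{T_s}(x^s),\qquad x^s_j=\beta\sum_{s'}q_{s,j}(s')\,w_{s'} .
\end{equation}
This solution is continuous in $\beta$. For $\beta\in k$, let $\cV_\beta$ be the
set of all the numbers $v_s(\beta)$, over all $\cC$-games over $k$ and all their
states. Absorbing chance states show that $k\subset\cV_\beta$. Quantifier
elimination applied to \eqref{eq:shapley} describes the point $v_s(\beta)$ by
sign conditions on polynomials over $k$. Hence $\cV_\beta\subset\F_k$, as in
\cite{AEFM}.

\subsection{Discounted stochastic games over the three fields}

We begin with the result that confines the values to a smaller field.

\begin{proposition}\label{prop:fixed}
Let $\cR,E,\sigma$ be as in Lemma~\ref{lem:conj}. Let $\beta\in E$ satisfy
$0<\beta<1$ and $\sigma\beta=\beta$. Let $w$ be a solution of
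\eqref{eq:shapley}, for a $\cC$-game over $k$, with entries in $E$. Then
$\sigma w=w$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\cC$ is linear;
\item[(b)] $\sigma(E)\subset\cR$ and $\beta^*=1$;
\item[(c)] $\sigma(E)\subset\cR=\R$ and $\beta\le\beta^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Delta=\sigma w-w$. Apply Lemma~\ref{lem:conj} to $T_s$ at $u=x^s$. Then
$y=\Delta_s$, and the vector $\delta=\delta^s$ has coordinates
$\delta^s_j=\beta\sum_{s'}q_{s,j}(s')\Delta_{s'}$.

In case (b) we get $\max\Delta\le\beta\max\Delta$ and
$\min\Delta\ge\beta\min\Delta$, so $\Delta=0$. In case (a) the same argument
applies to the real and imaginary parts of $\Delta$.

In case (c) we may assume $\theta^++\theta^->0$. Suppose that
$\eta=\osc\Delta>0$. Since $\osc\delta^s\le\beta\eta$,
\[
 \max\Delta\le\beta\max\Delta+\theta^+\beta\eta,\qquad
 \min\Delta\ge\beta\min\Delta-\theta^-\beta\eta .
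\]
The first inequality is strict if $\theta^+>0$. Indeed, at a state where
$\Delta_s$ is maximal, either $\osc\delta^s=0<\beta\eta$ or
Lemma~\ref{lem:conj}(c) applies. Likewise the second is strict if $\theta^->0$.
Subtracting gives $\eta<\beta\eta/\beta^*$, a contradiction. Thus
$\Delta=c\one$ for some $c$. Then $\delta^s=\beta c\one$, and \eqref{eq:theta}
gives $c=\beta c$. Hence $c=0$.
\end{proof}

To show that a given number is a value, we must make room for its conjugates. We
do this with probes whose outputs are large enough to reproduce their own
displacements by averaging and discounting.

\begin{definition}
Let $V$ be $\R$ or $\C$, and let $0<\gamma<1$. Consider two probes with
displacement coordinates in $V$ and outputs $y,y'$. Their \emph{hull} is
$C=\conv\{0,y,y'\}$. They form a \emph{$\gamma$-loop in $V$} if $C$ has nonempty
interior in $V$ and every coordinate of both displacements lies in $\gamma C$.
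The loop \emph{covers} $\zeta\in V$ if $\eps\zeta\in\intr C$ for all small
$\eps>0$.
\end{definition}

\begin{lemma}\label{lem:loops}
\begin{enumerate}
\item[(a)] Suppose that $\cC$ is not linear. For every $\gamma\in(0,1)$ and every
$\zeta\in\C\setminus\{0\}$ there is a $\gamma$-loop in $\C$ that covers $\zeta$.
\item[(b)] Suppose that $\beta^*<\beta<1$. For some $\gamma<\beta$ there is a
$\gamma$-loop in $\R$ that covers all positive numbers if $\theta^+>0$, and all
negative numbers if $\theta^->0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\kappa$ be an essential kernel with $\varphi_\kappa$ not affine. The
Hessian of this rational function does not vanish identically on the open set
$\Omega_\kappa$. So there are $u\in\Omega_\kappa$ and $e\in\R^\ell$ for which
\begin{equation}\label{eq:psi}
 \psi(z)=\varphi_\kappa(u+ze)-\varphi_\kappa(u)
\end{equation}
is a non-affine rational function of $z$.

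If $\psi$ has a pole in $\C$, it takes every sufficiently large value $y$ within
distance $1$ of that pole, by the open mapping theorem. Otherwise $\psi$ is a
polynomial of degree at least $2$, and $\psi(z)=y$ has a solution with
$|z|=O(|y|^{1/2})$. The zeros of $D_\kappa(u+ze)$ exclude only finitely many $y$.
In both cases, every sufficiently large $y\in\C$ is the output of a probe with
$\|\delta\|=o(|y|)$.

Let $C_0$ be the triangle with vertices $0$ and
$\zeta_\pm=(1\pm\sqrt{-1})\zeta$. The point $z_0=\gamma\zeta/2$ is interior to
$\gamma C_0$. For large $t>0$, take probes with outputs $t(\zeta_\pm-z_0)$ and
displacements of norm $o(t)$, and shift them by $tz_0$. The new outputs are
$t\zeta_\pm$, so the hull is $tC_0$. The new displacement coordinates are
$t(z_0+o(1))$, and these lie in $\gamma tC_0$. This loop covers $\zeta$.

(b) Take a real probe with $\osc\delta>0$ and shift it by $-\min\delta$. Then
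scale it by a rational number slightly below $1/\osc\delta$. Its displacement
coordinates now lie in $[0,1]$, and its output is as close as we wish to
$(y-\min\delta)/\osc\delta$. Constant displacements give the outputs $0$ and $1$.
Since $1+\theta^++\theta^->1/\beta$, we can therefore find two probes with
displacement coordinates in $[0,1]$ and outputs $y,y'$ such that
\[
 y\ge1,\qquad y'\le0,\qquad y-y'>1/\beta .
\]
We can take $y>1$ if $\theta^+>0$, and $y'<0$ if $\theta^->0$.

Put $\gamma=1/(y-y')<\beta$. The map $x\mapsto\gamma(x-y')$ sends $[y',y]$ onto
its subinterval $[0,1]$, so it has a fixed point $z\in[0,1]$. Shift both probes
by $-z$. The hull becomes $C=[y'-z,y-z]$, and the displacement coordinates lie
in $[-z,1-z]=\gamma C$. The right end of $C$ is positive if $y>1$, and the left
end is negative if $y'<0$.
\end{proof}

Let $K\subset\R$ be an extension of $k$ of degree $d\ge2$. Let $\sigma_i$,
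$i\in I$, be its $k$-embeddings in $\C$ other than the inclusion, with one taken
from each complex conjugate pair. Put $V_i=\R$ if $\sigma_i$ is real and $V_i=\C$
otherwise. Define
\[
 \iota:K\to V=\bigoplus_{i\in I}V_i,\qquad
 \iota(x)=(\sigma_ix-x)_{i\in I}.
\]
This map is $k$-linear with kernel $k$. By the Chinese remainder theorem, the
embeddings identify $K\otimes_k\R$ with $\R\times V$. So $x\mapsto(x,\iota x)$
sends a $k$-basis of $K$ to an $\R$-basis of $\R\times V$. Since $k$ is dense in
$\R$ and $\iota(1)=0$, we obtain two facts.
\begin{enumerate}
\item[(E1)] The pairs $(x,\iota x)$ with $x\in K$ are dense in $\R\times V$.
\item[(E2)] The set $\iota(K)$ is the $k$-span of an $\R$-basis of $V$.
\end{enumerate}

\begin{proposition}\label{prop:build}
Let $K=k(\alpha)$ be as above, let $\beta\in k\cap(0,1)$, and let
$0<\gamma<\beta$. Suppose that for each $i\in I$ there is a $\gamma$-loop in
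$V_i$ that covers $\sigma_i\alpha-\alpha$. Then $\alpha$ is a $\beta$-discounted
value of a $\cC$-game over $k$ with $2|I|+3$ states.
\end{proposition}

\begin{proof}
We first choose the solution of \eqref{eq:shapley}, and then find distributions
$q_{s,j}$ that produce it. Fix $\beta_1\in\Q$ with $\gamma<\beta_1<\beta$. Put
$w_0=\alpha/(1-\beta)$ and $\omega=\iota w_0$.

\emph{Step 1: a polytope.} Number the probes of all the loops $s=1,\dots,L$,
where $L=2|I|$. Denote their data by $T_s,\kappa_s,u^s,\delta^s,y_s$. We regard
$\delta^s_j$ and $y_s$ as elements of $V$, lying in the summand of their loop.
Let $T_0$ be the chance template with reward $0$, and put $\delta^0_1=y_0=0$. Let
\[
 C=\conv\{y_0,\dots,y_L\}\subset V .
\]
Then every $\delta^s_j$ lies in $\gamma C$. If $C_i$ is the hull of the $i$th
loop, then $C\supset|I|^{-1}\prod_iC_i$. So $\eps\omega\in\intr C$ for all small
$\eps>0$. After scaling all the probes by one large rational number, we may
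assume that $(1-\beta_1)\omega\in(\beta_1-\gamma)\intr C$. By convexity,
$\delta^s_j+(1-\beta_1)\omega\in\beta_1\intr C$. Equivalently,
\begin{equation}\label{eq:interior}
 \delta^s_j+\omega\in\beta_1\intr\conv\{y_0+\omega,\dots,y_L+\omega\}
 \qquad\text{for all }s\ge0\text{ and all }j .
\end{equation}

\emph{Step 2: approximation in $K$.} Put $x^0_1=w_0$, so that
$w_0=f_{T_0}(x^0)$. For $s\ge1$, use (E1) to choose $x^s_j\in K$ with
$(x^s_j,\iota x^s_j)$ close to $(u^s_j,\delta^s_j+\omega)$. Then
$x^s\in\Omega_{\kappa_s}$, and we put
\[
 w_s=f_{T_s}(x^s)=\varphi_{\kappa_s}(x^s)\in K .
\]
The vector $\sigma_ix^s$ is close to $u^s+\delta^s+\omega_i\one$ if probe $s$
belongs to loop $i$, and to $u^s+\omega_i\one$ otherwise. By \eqref{eq:shift},
$D_{\kappa_s}$ does not vanish at these points, so $\varphi_{\kappa_s}$ is
continuous there. Also $\sigma_iw_s=\varphi_{\kappa_s}(\sigma_ix^s)$, because
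$\varphi_{\kappa_s}$ has coefficients in $k$. Using \eqref{eq:shift} again, we
see that $\iota w_s$ is close to $y_s+\omega$.

Condition \eqref{eq:interior} is stable under small changes of all the points
involved. So, if the approximations are good enough,
\[
 \iota x^s_j\in\beta_1\conv\{\iota w_0,\dots,\iota w_L\}
 \qquad\text{for all }s\ge0\text{ and all }j .
\]

\emph{Step 3: the transitions.} By (E2), each of these conditions says that a
system of linear equations and inequalities over $k$ has a real solution. Such a
system then has a solution in $k$. Since $\ker\iota=k$, we obtain probability
vectors $\pi_{s,j}$ over $k$ and constants $c_{s,j}\in k$ with
\[
 x^s_j=\beta_1\sum_{s'=0}^L\pi_{s,j}(s')\,w_{s'}+c_{s,j}.
\]
Give state $s\in\{0,\dots,L\}$ the template $T_s$. Add two absorbing chance
states $+$ and $-$ with rewards $\pm(1-\beta)W$, where $W$ is a large integer,
and put $w_\pm=\pm W$. For $0\le s,s'\le L$ define
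\[
 q_{s,j}(s')=\frac{\beta_1}{\beta}\,\pi_{s,j}(s'),\qquad
 q_{s,j}(\pm)=\frac{\beta-\beta_1}{2\beta}\pm\frac{c_{s,j}}{2\beta W}.
\]
For large $W$ these are probability distributions over $k$, and
\eqref{eq:shapley} holds exactly. Its solution is unique, so
$v_0(\beta)=(1-\beta)w_0=\alpha$.
\end{proof}

\begin{theorem}\label{thm:disc}
Let $\cC$ be a set of templates over a subfield $k$ of $\R$, and let
$\beta\in k\cap(0,1)$.
\begin{enumerate}
\item[(i)] If $\cC$ is linear, then $\cV_\beta=k$.
\item[(ii)] If $\cC$ is not linear and $\beta\le\beta^*$, then
$\cV_\beta=\U_k$.
\item[(iii)] If $\beta>\beta^*$, then $\F_k$ is the set of differences of two
elements of $\cV_\beta$. If, moreover, $\theta^+>0$ and $\theta^->0$, then
$\cV_\beta=\F_k$.
\end{enumerate}
For a number of degree $d$ over $k$, games with at most $d+2$ states suffice in
(ii), and games with at most $2d+1$ states suffice in (iii).
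\end{theorem}

\begin{proof}
We know that $k\subset\cV_\beta\subset\F_k$. Given a $\cC$-game, let $E$ be the
finite extension of $k$ generated by its values, and apply
Proposition~\ref{prop:fixed} with $\cR=\R$. In case (i), the inclusion is the
only $k$-embedding of $E$ in $\C$, so $E=k$. In case (ii), $E$ is uniquely real,
so $E\subset\U_k$ by Lemma~\ref{lem:U}.

For the converse in (ii), let $\alpha\in\U_k$ have degree $d\ge2$. For
$K=k(\alpha)$, every $V_i$ is $\C$, and $2|I|=d-1$. Also
$\sigma_i\alpha\ne\alpha$ for all $i$. By Lemma~\ref{lem:loops}(a) with
$\gamma=\beta/2$, and Proposition~\ref{prop:build}, we get
$\alpha\in\cV_\beta$.

In case (iii), $\cC$ is not linear, because $\beta^*<1$. Take $\gamma$ and the
real loop from Lemma~\ref{lem:loops}(b), and use Lemma~\ref{lem:loops}(a) with
the same $\gamma$ for the non-real embeddings. Let $x\in\F_k$ have degree
$d\ge2$, and let $K=k(x)$, so that $|I|\le d-1$. If $\theta^+$ and $\theta^-$ are
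both positive, Proposition~\ref{prop:build} applies to $x$ itself.

In general at least one of them is positive, say $\theta^+$; the other case is
symmetric. By (E1), choose $\alpha\in K$ such that all the components of
$\iota\alpha$ and of $\iota(\alpha+x)$ have positive real part. No embedding
other than the inclusion fixes $\alpha$ or $\alpha+x$, so each of them generates
$K$. Proposition~\ref{prop:build} applies to both, and $x$ is their difference.
\end{proof}

\begin{corollary}\label{cor:two}
Suppose that $\cC$ contains a nonlinear template in which one of the players has
only two actions. Then $\beta^*=0$, so the values generate $\F_k$ at every
$\beta\in k\cap(0,1)$.
\end{corollary}

\begin{proof}
For that template, the non-affine function \eqref{eq:psi} is a real polynomial
of degree at most $2$ divided by one of degree at most $1$. It is therefore a
quadratic polynomial or has a real pole. In either case $|y|/\|\delta\|$ is
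unbounded over real probes, so \eqref{eq:bounded} forces $\beta^*=0$.
\end{proof}

\begin{remark}
If $\cC$ is given by finitely many rational templates, then linearity and
$\theta^\pm$ are first-order definable over $\Q$. So $\beta^*$ is algebraic, and
for rational $\beta$ a finite algorithm decides which case of
Theorem~\ref{thm:disc} holds.
\end{remark}

\section{Limiting average stochastic games over the three fields}
\label{sec:avg}

Now let the payoff be the lower limit of the expected average reward. Mertens
and Neyman \cite{MN} proved that the value exists and equals
$\lim_{\beta\to1^-}v_s(\beta)$. Bewley and Kohlberg \cite{BK} proved that, for
some integer $M\ge1$ and all small $\lambda>0$, there are convergent expansions
\begin{equation}\label{eq:puiseux}
 v_s(1-\lambda)=\sum_{r\ge0}c_r(s)\,\lambda^{r/M}.
\end{equation}
The limiting average value is thus $c_0(s)$. Let $\cV_1$ be the set of these
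values over all $\cC$-games over $k$. The field $\U_k$ is dense in $\R$, so the
next result does not follow by taking limits in Theorem~\ref{thm:disc}.

\begin{theorem}\label{thm:avg}
Let $\cC$ be a set of templates over a subfield $k$ of $\R$.
\begin{enumerate}
\item[(i)] If $\cC$ is linear, then $\cV_1=k$.
\item[(ii)] If $\cC$ is not linear and $\beta^*=1$, then $\cV_1=\U_k$.
\item[(iii)] If $\beta^*<1$, then $\F_k$ is the set of differences of two
elements of $\cV_1$. If, moreover, $\theta^+>0$ and $\theta^->0$, then
$\cV_1=\F_k$.
\end{enumerate}
The bounds on the number of states are those of Theorem~\ref{thm:disc}.
\end{theorem}

\begin{proof}
Fix a $\cC$-game, and let $K\subset\R$ be generated over $k$ by all the
coefficients $c_r(s)$. We first recall why $K$ is finite over $k$. By quantifier
elimination, the graph of $v_s(1-\lambda)$ is described by sign conditions on
polynomials over $k$. It has empty interior, so the series \eqref{eq:puiseux} is
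a root of a nonzero polynomial $g_s\in k[\lambda][z]$. The Puiseux series over
the algebraic closure of $k$ form an algebraically closed field, so $K$ is
algebraic over $k$. A $k$-embedding of $K$ in $\C$, applied to the coefficients,
sends each series to a root of $g_s$, and it is determined by these roots. Hence
there are finitely many such embeddings, and $K$ is finite over $k$. In
particular, $\cV_1\subset\F_k$.

Let $\cR$ be the real closed field of formal real Puiseux series, with $\lambda$
positive and infinitesimal. The sign of a convergent series in $\cR$ is its sign
for small $\lambda>0$. So $w_s=v_s/\lambda$ solves \eqref{eq:shapley} in $\cR$,
with $\beta=1-\lambda$. Let $E=K((\lambda^{1/M}))$. A $k$-embedding
$\sigma:K\to\C$ extends coefficientwise to an embedding $E\to\cR(\sqrt{-1})$
that fixes $\lambda$. Its image lies in $\cR$ if $\sigma$ is real.

We apply Proposition~\ref{prop:fixed}. In case (i), every $\sigma$ fixes all the
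$c_r(s)$, so $K=k$. In case (ii), every real $\sigma$ does, so $K$ is uniquely
real and $c_0(s)\in\U_k$.

It remains to show that $\cV_\beta\subset\cV_1$ for $\beta\in k\cap(0,1)$, with
no extra states. The other claims then follow from Theorem~\ref{thm:disc},
taking $\beta>\beta^*$ in case (iii). Given a $\cC$-game and a state $0$, replace
each $q_{s,j}$ by $\beta q_{s,j}$ plus the mass $1-\beta$ at state $0$. The
result is again a $\cC$-game over $k$. Let $\tau\in(0,1)$, and let $w$ solve
\eqref{eq:shapley} for the old game at the discount factor $\tau\beta$. By
substitution,
\[
 w+\frac{\tau(1-\beta)w_0}{1-\tau}\,\one
\]
solves \eqref{eq:shapley} for the new game at the discount factor $\tau$. The
new normalized value at state $0$ is therefore
$(1-\tau\beta)w_0=v_0(\tau\beta)$. This tends to $v_0(\beta)$ as $\tau\to1$.
\end{proof}

\begin{corollary}
Fix a set of rational templates and a rational $\beta\in(0,1]$, where $\beta=1$
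stands for the limiting average. Consider the subfields $k$ of $\R$ such that
every game over $k$ built from these templates has its values in $k$. These are:
\begin{enumerate}
\item[(i)] all subfields, if the set is linear;
\item[(ii)] those with $\U_k=k$, if the set is not linear and $\beta\le\beta^*$;
\item[(iii)] the real closed ones, if $\beta>\beta^*$.
\end{enumerate}
The smallest such field is $\Q$, $\U$ or $\F$, respectively.
\end{corollary}

\begin{proof}
Linearity and $\beta^*$ do not depend on $k$, so the list follows from
Theorems~\ref{thm:disc} and~\ref{thm:avg}. For the last claim, note that
$\U\subset\U_k$ for every $k$, and that $\U_\U=\U$ by Lemma~\ref{lem:U}.
\end{proof}

\section{A lower bound on the number of actions}

The classical classes are defined by equations among the data. The ordered field
property over $\U$ can hold on an open set of nonlinear templates, but only if
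the players have enough actions.

Write $d=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. The Radon--Hurwitz number of
$d$ is $\mathrm{RH}(d)=8a+2^b$. We use two classical results (see
\cite{Adams,ALP}).
\begin{enumerate}
\item[(H1)] (Hurwitz, Radon.) There are $\mathrm{RH}(d)-1$ real skew-symmetric
$d\times d$ matrices that anticommute pairwise and each have square $-I$.
\item[(H2)] (Adams; Adams, Lax and Phillips.) Any $\ell>\mathrm{RH}(d)$ real
$d\times d$ matrices have a singular real linear combination whose coefficients
are not all zero.
\end{enumerate}
Let $\nu(\ell)$ be the least $d$ with $\mathrm{RH}(d)\ge\ell$. Thus $\nu(2)=2$,
$\nu(3)=\nu(4)=4$ and $\nu(5)=\dots=\nu(8)=8$. In general
$\nu(\ell)\ge2^{\ell/2-1}$, since $\mathrm{RH}(d)\le2\log_2d+2$. Below, $\beta^*$
refers to a single template.

\begin{theorem}\label{thm:RH}
Let $\ell\ge2$, and consider the space of real $m\times n$ templates with $\ell$
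exits.
\begin{enumerate}
\item[(i)] If $\min(m,n)\le\nu(\ell)$, then the nonlinear templates with
$\beta^*>0$ form a nowhere dense set.
\item[(ii)] If $m=n=\nu(\ell)+1$, then the nonlinear templates with $\beta^*=1$
contain a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $X$ be a square matrix of order $\mu\ge2$. Subtract its last row from the
other rows, and then its last column from the other columns. This is a linear
bijection
\[
 X\longmapsto\begin{pmatrix}B(X)&b(X)\\ c(X)^T&X_{\mu\mu}\end{pmatrix}.
\]
It preserves determinants, and it sends $J$ to the matrix whose only nonzero
entry is a $1$ in the last corner. Hence
\[
 D(X)=\det B,\qquad \det X=X_{\mu\mu}\det B-c^T\adj(B)\,b .
\]

Fix a position $\kappa$ of order $\mu\ge2$. Let $Z_\kappa$ be the semialgebraic
set of templates for which some real $u$ satisfies
$D_\kappa(u)=0\ne\det A_\kappa(u)$. We claim that $Z_\kappa$ is dense.

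Start from a template in which all the $P_j$ have positive entries. Put
$B_0=B(R_\kappa)$, and $B_j=B((P_j)_\kappa)$ for $1\le j<\ell$. These $\ell$
matrices have order $\mu-1<\nu(\ell)$. By (H2), $\sum_it_iB_i$ is singular for
some $t\ne0$. Fix $j$ with $t_j\ne0$. Choose $t'$ close to $t$ with $t'_0\ne0$,
and a matrix $B'$ of rank $\mu-2$ close to $\sum_it_iB_i$. Add
$(B'-\sum_it'_iB_i)/t'_j$ to $B_j$. This is a small change of $R$, or a small
change of $P_j$ which we compensate in $P_\ell$. At the point
$u=(t'_1/t'_0,\dots,t'_{\ell-1}/t'_0,0)$ we now have $B(A_\kappa(u))=B'/t'_0$.
This matrix is singular and has nonzero adjugate. A further arbitrarily small
change of $b(R_\kappa)$ and $c(R_\kappa)$ makes $\det A_\kappa(u)\ne0$. This
proves the claim.

A dense semialgebraic set has nowhere dense complement. So the same is true of
$\bigcap_\kappa Z_\kappa$. A nonlinear template in this intersection has an
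essential kernel $\kappa$ of order at least $2$, and $\varphi_\kappa$ is
unbounded near a real point. By \eqref{eq:bounded}, $\beta^*=0$.

(ii) Call a square matrix $X$ \emph{regular} if $D(X)\ne0$ and the row and column
sums of its cofactor matrix, divided by $D(X)$, are all positive. These quotients
are then equalizing strategies for the two players, so $\val X=\det X/D(X)$.
Regularity is an open condition. It is unaffected by adding a multiple of $J$, or
by multiplying by a nonzero number.

Let $H=\one^\perp\subset\R^m$, a space of dimension $\nu(\ell)$. Take
$S_1,\dots,S_{\ell-1}$ on $H$ as in (H1), and extend them by $S_j\one=0$. Put
$S(t)=\sum_{j=1}^{\ell-1}t_jS_j$, so that $S(t)^2=-\sum_{j\ge1}t_j^2\,I$ on $H$.
Fix a unit vector $\xi\in H$ and a small $\eps>0$. Define the template $T_\eta$
by
\[
 R=I+\eta(\xi\one^T+\one\xi^T),\qquad
 P_j=J/\ell+\eps S_j\quad(j<\ell),\qquad P_\ell=J-\sum_{j<\ell}P_j .
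\]
Let $\eta=0$ and $t=(t_0,\dots,t_{\ell-1})\ne0$. The matrix
$t_0R+\sum_{j<\ell}t_jP_j$ preserves $\R\one$ and $H$. On $H$ it equals
$t_0I+\eps S(t)$, which is invertible. So it is regular, with uniform strategies.
By compactness of the unit sphere, there is an open neighbourhood $\mathcal O$ of
$T_0$ in which this matrix is regular for all $t\ne0$.

For $T\in\mathcal O$, the matrix
$A(u)=R+\sum_{j<\ell}(u_j-u_\ell)P_j+u_\ell J$ is regular for every real $u$.
Hence $f$ is a single rational function whose denominator has no real zero, and
every essential $\varphi_\kappa$ equals $f$. By \eqref{eq:mono}, $\beta^*=1$.
Such a template is nonlinear exactly when $f$ is not affine. This is an open
condition, because the value of a matrix game is continuous in its entries.

It remains to find one nonlinear member of $\mathcal O$. Take $T_\eta$ with small
$\eta\ne0$, and let $u_\ell=0$. The strategies $\one/m+x$ and $\one/m+y$, with
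$x,y\in H$, give the payoff
\[
 \frac1m+\frac1\ell\sum_ju_j+\eta\,\xi^T(x+y)+x^T(I+\eps S(u))y .
\]
The equalizing strategy of player II has
$y=-\eta(I+\eps S(u))^{-1}\xi$. Therefore
\[
 f(u)=\frac1m+\frac1\ell\sum_ju_j-\frac{\eta^2}{1+\eps^2\sum_ju_j^2},
\]
which is not affine.
\end{proof}

\begin{remark}
A game with $N\ge2$ states is a list of $N$ templates with $N$ exits. So among
the $N$-state games with $\nu(N)+1$ actions for each player, there is a nonempty
open set with the following property. Whenever the data, including $\beta$, lie
in $\U$, so do the discounted and limiting average values.
\end{remark}

\section{Conclusions and examples}

Theorems~\ref{thm:disc} and~\ref{thm:avg} determine how far the field $\F$ of
\cite{AEFM} can be reduced by prescribing the types of states. A single nonlinear
rational type already produces all of $\U$ as values. This includes $\sqrt[3]2$,
and the real root of $z^5-z-1$, whose Galois group is the symmetric group on five
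letters. Thus such a class has only constructible values, only totally real
values, or only values expressible by radicals, precisely when all its values are
rational.

The freedom to connect the states is needed. The undiscounted values of rational
$2\times2$ absorbing games are the real numbers of degree at most two
\cite{OBV,AC}, and these generate a different field. Our results also do not
cover conditions that tie different states together, such as separable rewards
with state independent transitions.

The other classical classes fall under case (i). If every $P_j(a,b)$ depends only
on $a$, or every one only on $b$, then $D_\kappa$ is constant and $\det A_\kappa$
is affine. If $R$ and all the $P_j$ are additive, then $f$ is a maximum of affine
functions plus a minimum of affine functions. So switching-controller and ARAT
templates are linear, and case (i) recovers their known ordered field property.
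Adding linear templates to any $\cC$ does not change $\beta^*$.

We end with three examples over $k=\Q$, with $\beta^*=1$, $\beta^*=0$ and
$0<\beta^*<1$.

\medskip
\noindent\textbf{Example 1.} Let
\[
 R=\diag(d_1,d_2,d_3),\qquad P_1=\frac{J+S}2,\qquad P_2=\frac{J-S}2,\qquad
 S=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
The players play rock-paper-scissors. Exit $1$ is taken if player I wins, and
exit $2$ if player II wins. A tie on action $a$ pays $d_a$, and the exit is then
chosen by a fair coin. Put $\bar u=(u_1+u_2)/2$ and $x=(u_1-u_2)/2$, so that
$A(u)=\bar uJ+R+xS$. The row and column sums of the cofactor matrix of $R+xS$ are
$d_ad_b\pm(d_a-d_b)x+3x^2$, for $a\ne b$. Whenever these are positive,
\begin{equation}\label{eq:h}
 \val(R+xS)=h(x):=
 \frac{d_1d_2d_3+(d_1+d_2+d_3)x^2}{d_1d_2+d_1d_3+d_2d_3+9x^2}.
\end{equation}
For $R=\diag(3,2,1)$ they are positive for every real $x$, and so
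\[
 f(u)=\bar u+\frac{6+6x^2}{11+9x^2}\qquad\text{on all of }\R^2 .
\]
This template is nonlinear, and $\beta^*=1$ by \eqref{eq:mono}. Hence the values
of the rational games built from it are exactly the elements of $\U$, at every
rational discount factor and in the limiting average. This remains true if
arbitrary rational switching-controller and ARAT states are allowed as well.

The second example in the arXiv version of \cite{AEFM} has two states, with
rewards $\diag(18,12,6)$ and $\diag(3,2,1)$. At $\beta=\frac12$ it leads to
quintics with three real roots. Keep these rewards, but use the transitions
above, with exit $j$ leading to state $j$. At $\beta=\frac12$ we have
$x=(w_1-w_2)/4$, and \eqref{eq:shapley} reduces to $4x=6h(x/6)-h(x)$, that is,
\[
 18x^5-15x^4+814x^3-535x^2+968x-660=0 .
\]
Every real root gives a solution of \eqref{eq:shapley}. So this quintic has only
one real root, $x\approx0.675$.

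\medskip
\noindent\textbf{Example 2.} Keep the additive transitions of an ARAT game, but
not the additive rewards:
\[
 R=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
 P_1=\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix},\qquad P_2=J-P_1 .
\]
With $z=u_1-u_2$ we have $f(u)=u_2+\frac12+\frac z2-\frac{z^2}8$ for $|z|<2$. By
Corollary~\ref{cor:two}, $\beta^*=0$. Thus the games built from this one template
already need the whole of $\F$, at every rational discount factor and in the
limiting average.

\medskip
\noindent\textbf{Example 3.} In Example 1 take $R=\diag(1,1,112)$. Then
\eqref{eq:h} is valid for $|x|\le1$, with
\[
 h(x)=\frac{112+114x^2}{225+9x^2},\qquad h(\pm1)=1-\frac4{117}.
\]
Give player I two further rows, both with the constant reward $-4/117$. The first
leads surely to exit $1$, and the second to exit $2$. Then
$f(u)=\bar u+\max\{\val(R+xS),\,|x|-4/117\}$. Since $\val(R+xS)$ is
$1$-Lipschitz in $x$,
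\[
 f(u)=\bar u+
 \begin{cases}h(x),&|x|\le1,\\ |x|-4/117,&|x|\ge1.\end{cases}
\]
The derivative of $h$ is bounded on $\R$, so $\theta^+$ and $\theta^-$ are
finite. The probe with base point $0$ and displacement $(10,0)$ has output
$5+h(5)-h(0)=5+2738/450>10$, so $\theta^+>0$. Hence $0<\beta^*<1$. For this
class, the field generated by the values is $\U$ at every rational
$\beta\le\beta^*$, and $\F$ at every larger one.

\end{document}
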